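# Minimax Regret without Logarithms for Cascading Bandits and for the Adaptive Probing of Independent Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandit problems in which an action inspects some of $L$ independent items, possibly adaptively, and earns a reward in $[0,1]$ that is a known function of the values seen. Cascading bandits are the best-known example. Their minimax regret over $T$ rounds was shown by Vial et al. (2022) to be of order $\sqrt{LT}$ up to logarithmic factors. We remove these factors, and we do so for the whole class of problems. If the alphabets of the items have total size $d$, one anytime strategy has regret $O(\sqrt{dT}+d\ln^3 d)$, whatever the actions, the reward functions, and the number of items inspected per round. No monotonicity or smoothness is assumed, and the order $\sqrt{dT}$ is optimal for every choice of alphabets. The strategy is optimistic at a constant confidence level, and it periodically erases its data and collects them afresh by replaying its past actions. For cascading bandits we also give a linear-time index policy with regret at most $30\sqrt{LT}$ for all list lengths and all horizons.

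**Keywords:** cascading bandits, combinatorial semi-bandits, probabilistically triggered arms, distribution-free bounds

## 1. Introduction, Earlier Work, and Contributions

For the $L$-armed bandit problem, the worst-case regret is known up to a numerical constant. Auer et al. (2002) proved a lower bound of order $\sqrt{LT}$, and Audibert and Bubeck (2009) matched it with the MOSS strategy. Audibert et al. (2014) then obtained a logarithm-free bound for semi-bandits, where several items are observed at once, provided that the reward is their sum.

Many applications depart from this model in two ways. The reward is not additive, and the set of items observed depends on the values they take. A user scans a list until a first click, for instance, or a rumor tests only those edges of a network that it reaches. For such problems, all the distribution-free bounds that we know of carry logarithmic factors, and most also grow with the number $K$ of items observed per round. We show that for independent items neither dependence is needed.

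### 1.1 Review of the Literature

*Cascading bandits.* The model is due to Kveton et al. (2015) and Combes et al. (2015a), who proved distribution-dependent bounds. Wang and Chen (2017) obtained a distribution-free bound of order $\sqrt{KLT\ln T}$. Vial et al. (2022) improved it to $\sqrt{LT}$ times logarithmic factors and proved a lower bound of order $\sqrt{LT}$. This left the exact order of the minimax regret open.

*General rewards and triggered arms.* Chen et al. (2016a) and Wang and Chen (2017) treat monotone rewards under Lipschitz-type conditions, and Chen et al. (2016b) allow rewards that depend on whole distributions. Their bounds grow polynomially with $K$. Merlis and Mannor (2019) and Liu et al. (2022) make the dependence on $K$ logarithmic under variance-weighted smoothness conditions, to be verified for each application. Liu et al. also take advantage of independence between the items, but only in the absence of triggering. Agarwal et al. (2024) study adaptive probing for monotone problems and obtain bounds linear in $L$. All these bounds contain a factor of at least $\sqrt{\ln T}$.

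Zamir et al. (2026) recently closed a similar logarithmic gap in episodic reinforcement learning. The problems studied here have no small state space, since the admissible probes and the reward may depend on everything seen during the round.

*Contributions.* The *main contribution* is a regret bound of order $\sqrt{dT}$ for all probing problems with independent, finitely supported items, valid once $T\ge d\ln^6 d$ (Theorem 1). It is an information-theoretic result, as the strategy maximizes an index over the whole action set. A *second contribution* is an efficient policy for cascading bandits whose bound holds at every horizon (Theorem 3).

*Techniques borrowed.* Euclidean exploration bonuses appear in the ESCB strategy of Combes et al. (2015b). Hellinger distances were used to control arbitrary functions of product distributions by Guo et al. (2021), and in interactive problems by Foster et al. (2021). Giving the top score to poorly known trajectories is the principle of R-max (Brafman and Tennenholtz, 2002). Switching between two indices according to the amount of data is the device of KL-UCB-Switch (Garivier et al., 2022). Fresh samples in each phase are used in median elimination (Even-Dar et al., 2006). The ingredients that we believe to be new are the replay of past actions as a substitute for a growing confidence level, and the decoupling argument in Part 3 of Section 4.

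### 1.2 Outline

Section 2 describes the model and the two strategies and states their regret bounds. Section 3 collects the probabilistic tools. Sections 4 and 5 prove Theorems 1 and 3. Section 6 comments on the design of the general strategy and on its limitations. The appendices prove two lemmas and the lower bound.

## 2. The Setting and the Main Results

Item $i\in\{1,\dots,L\}$ takes values in a known alphabet of finite size $s_i\ge2$ and has an unknown distribution $\nu_i$. We write $\nu=(\nu_1,\dots,\nu_L)$ and
$$d=s_1+\dots+s_L .$$

A *probing rule* first draws a seed from a known, finitely supported distribution. It then inspects items one at a time, each at most once. The next item, or the decision to stop, is a function of the seed and of the values seen so far. The *trajectory* $\omega$ consists of the seed and of the inspected items with their values, and $I(\omega)$ is the set of inspected items.

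An *action* $a$ is a probing rule together with a reward function $r_a(\omega)\in[0,1]$. The player knows a finite set $\mathcal A$ of actions, of arbitrary size. In each round the items take fresh independent values, and the player picks an action and observes its trajectory.

We denote by $\mathrm E^a_{\nu}$ the expectation over one trajectory of $a$ under $\nu$, all other quantities being held fixed. Let
$$V(a)=\mathrm E^a_\nu[r_a(\omega)],\qquad \Delta(a)=\max_{a'\in\mathcal A}V(a')-V(a).$$
The regret $R_T$ is the expected sum of the gaps $\Delta$ of the first $T$ actions played. For $z\in\mathbb R^L$ and a set $I$ of items, we write $\|z\|_I=(\sum_{i\in I}z_i^2)^{1/2}$.

*Examples.*

- In a *cascading bandit*, the items are Bernoulli, so $d=2L$. An action is an ordered list of $K$ distinct items, inspected until one of them equals $1$ (a click). The reward is $1$ if there is a click and $0$ otherwise.
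- Semi-bandits with independent arms and arbitrary rewards correspond to rules that inspect a fixed set.
- In influence maximization under the independent cascade model with edge feedback, the items are the edges. An action is a set of initial vertices, and the reward is the fraction of vertices reached.
- In a causal bandit with a known graph and fully observed discrete variables, the items are the rows of the conditional probability tables.

*The known lower bound for cascading bandits.* Vial et al. (2022) prove that there is a numerical constant $c_0>0$ with the following property. If $L/K$ is an integer at least $4$ and $T\ge L$, then every strategy satisfies
$$R_T\ge c_0\sqrt{LT}\tag{1}$$
on some cascading bandit with $L$ items and lists of length $K$.

### 2.1 The Replay-UCB Strategy

Set $c=1000$ and, for real $m\ge0$,
$$\sigma_i(m)=\sqrt{\frac{s_i}{m+s_i}} .$$
The strategy builds a single sequence of actions $a_1,a_2,\dots$. Each epoch plays this sequence from its beginning and then extends it.

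> **Replay-UCB.** For epochs $j=0,1,2,\dots$, set $n=2^j$, $\ \ell=4\ln(2dn)$ and $\tau=1/(c\sqrt\ell)$.
>
> 1. Erase all observations, keeping only the list $a_1,\dots,a_{n-1}$.
> 2. Play $a_1,\dots,a_{n-1}$ once each and record the observations.
> 3. For $t=n,\dots,2n-1$, let $N_{t,i}$ be the number of recorded observations of item $i$. Let $\hat\nu_{t,i}$ be their empirical distribution (uniform if there are none), and let $x_{t,i}=\sigma_i(N_{t,i})$. Define the score
> $$f_t^a(\omega)=\begin{cases} r_a(\omega)+c\,\|x_t\|_{I(\omega)}&\text{if }\|x_t\|_{I(\omega)}\le\tau,\\ 2&\text{otherwise.}\end{cases}$$
> Play an action $a_t$ that maximizes $\mathrm E^a_{\hat\nu_t}[f^a_t(\omega)]$, and record the observations.

Ties are broken in a fixed order. Scores lie in $[0,2]$ because $c\tau\le1$. The logarithm $\ell$ enters only through the switching threshold $\tau$ and does not multiply the bonus.

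### 2.2 An Optimal Distribution-Free Bound for All Probing Problems

**Theorem 1 (General upper bound).** *There is a numerical constant $C$ such that, for all alphabets, all action sets, all $\nu$ and all $T\ge1$, Replay-UCB satisfies*
$$R_T\le C\big(\sqrt{dT}+d\ln^3d\big).$$
*In particular, $R_T\le 2C\sqrt{dT}$ for $T\ge d\ln^6d$.*

The bound depends neither on the number of actions nor on the number of items inspected in a round. For influence maximization on an arbitrary graph with $v$ vertices and $m$ edges, it gives a regret, counted in vertices, of order $v\sqrt{mT}$ after a nearly linear burn-in. The bound of Wang and Chen (2017) is of order $vm\sqrt{T\ln T}$ in the worst case, although their strategy also accommodates approximation oracles.

A standard argument, given in Appendix B, shows that the leading term cannot be improved.

**Proposition 2 (Matching lower bound).** *For all $s_1,\dots,s_L\ge2$ there is an action set such that, for all $T\ge d$, every strategy has $R_T\ge\sqrt{dT}/17$ for some $\nu$.*

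### 2.3 An Efficient Policy for Cascading Bandits (Known Horizon $T$)

Let $B=\max\{1,\sqrt{T/L}\}$. If item $i$ has been inspected $n$ times and has received $S_{i,n}$ clicks, its index is
$$U_{i,n}=\frac{S_{i,n}+1+\sqrt B\,(S_{i,n}+1)^{1/4}}{n+1}.$$
The policy *Click-MOSS* displays $K$ items with the largest indices, in any order. This takes time $O(L)$ per round. As in MOSS, the confidence level decreases as data accumulate, but here it is governed by the number of clicks instead of the number of observations.

**Theorem 3 (Cascading bandits).** *For all $1\le K\le L$, all $T\ge1$ and all click probabilities, Click-MOSS satisfies $R_T\le30\sqrt{LT}$.*

The minimax regret of cascading bandits is therefore $\Theta(\sqrt{LT})$ on the whole range covered by (1).

## 3. Tools, Mostly Taken from the Literature

### 3.1 Reading the Observations from Tapes

We may draw in advance, for each item $i$, an infinite i.i.d. sequence with distribution $\nu_i$, independently across items. Each inspection of $i$ then reads the next unread entry of its tape. An item is always chosen before its value is seen, so the law of the process is unchanged (see Lattimore and Szepesvári, 2020, Section 4.6). For Replay-UCB we use new independent tapes in each epoch.

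### 3.2 A Change of Measure along a Trajectory

Let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\le2$ be the squared Hellinger distance. The next lemma is in the spirit of Kabanov et al. (1986). Its proof, in Appendix A, uses the stopping argument of Lenglart (1977).

**Lemma 4.** *Let $e_i=h(\nu'_i,\nu_i)$. For every probing rule and every function $f$ of its trajectory with values in $[0,2]$,*
$$\big|\mathrm E_{\nu'}[f]-\mathrm E_\nu[f]\big|\le12\,\mathrm E_\nu\|e\|_{I(\omega)} .$$

### 3.3 Deviations of Empirical Distributions

Let $h_{i,m}$ be the Hellinger distance between $\nu_i$ and the empirical distribution of the first $m$ entries of tape $i$ (the uniform distribution if $m=0$). The squared Hellinger distance is at most the Kullback–Leibler divergence, so the method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\mathbb P\big[h_{i,m}^2>u\big]\le(m+1)^{s_i}e^{-mu}.\tag{2}$$
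We also need a bound with no logarithm, proved in Appendix A.

**Lemma 5.** *For all integers $m\ge0$, we have $\ \mathbb E\big[\sup_{k\ge m}h_{i,k}^4\big]^{1/2}\le6\,\sigma_i(m)^2$.*

### 3.4 Two Maximal Inequalities

If $(X_k)$ is a non-negative submartingale with $X_0=0$, and $(\lambda_k)$ is positive and non-decreasing, then (Chow, 1960)
$$\mathbb P\big[\exists k\ge1: X_k>\lambda_k\big]\le\sum_{k\ge1}\frac{\mathbb E[X_k-X_{k-1}]}{\lambda_k}.\tag{3}$$
If $(X_k)$ is a random walk started at $0$ whose steps have mean $-\mu<0$ and variance $\varsigma^2$, then (Spitzer, 1956; Kingman, 1962)
$$\sum_{k\ge1}\frac{\mathbb E[X_k^+]}{k}=\mathbb E\Big[\sup_{k\ge0}X_k\Big]\le\frac{\varsigma^2}{2\mu}.\tag{4}$$

## 4. Proof of the General Bound (Theorem 1)

The proof follows two quantities from one epoch to the next. The first is the regret of the new actions. The second measures how well the sequence built so far explores the items used by any fixed good action.

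Let $q_i(a)$ be the probability under $\nu$ that action $a$ inspects item $i$, and define
$$Q_{t,i}=\sum_{u<t}q_i(a_u),\qquad y_{t,i}=\sigma_i(Q_{t,i}).$$
The vectors $y_t$ are non-increasing in $t$. For epoch $j$, with $n=2^j$, set
$$F_j(I)=\mathbb E\big[\min\{1,c\|y_n\|_I\}\big],\qquad W_j(a)=\mathrm E^a_\nu\big[F_j(I(\omega))\big].$$
Both are deterministic functions. The two quantities are
$$\rho_j=\frac1n\sum_{t=n}^{2n-1}\mathbb E[\Delta(a_t)],\qquad \gamma_j=\max_{a\in\mathcal A}\big\{W_j(a)-4\Delta(a)\big\}\in[0,1].$$

In Parts 1 to 3 the epoch is fixed, and $t$ ranges over $\{n,\dots,2n-1\}$ unless stated otherwise. Let $\mathcal F$ be the finite $\sigma$-algebra generated by the earlier epochs. The vector $y_n$ is $\mathcal F$-measurable, and the tapes of the current epoch are independent of $\mathcal F$. We write $e_{t,i}=h(\hat\nu_{t,i},\nu_i)=h_{i,N_{t,i}}$.

*Part 1: A likely event.* Let $\mathcal G$ be the event that, for all $i$, all $m<2n$ and all $t$,
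$$h_{i,m}^2\le\ell\,\sigma_i(m)^2,\qquad N_{t,i}\le2Q_{t,i}+\ell,\qquad Q_{t,i}\le2N_{t,i}+2\ell .$$
The first inequality always holds for $m<s_i$, since $\ell\ge4$. For $s_i\le m<2n$ we have $m\,\sigma_i(m)^2\ge s_i/2$. By (2), the inequality then fails with probability at most $(2ne^{-\ell/2})^{s_i}\le4n^2e^{-\ell}$.

The $u$-th round of the epoch plays $a_u$, for every $u\le 2n-1$. Extend the notation $N_{u,i}$ to the replay rounds. A Bernoulli variable $X$ with mean $q$ satisfies $\mathbb E[e^X]\le e^{2q}$ and $\mathbb E[e^{-X}]\le e^{-q/2}$. Hence $\exp(N_{u,i}-2Q_{u,i})$ and $\exp(Q_{u,i}/2-N_{u,i})$ are supermartingales in $u$ that start at $1$. By Ville's inequality, each exceeds $e^\ell$ with probability at most $e^{-\ell}$. Altogether,
$$\mathbb P[\mathcal G^c]\le L(8n^3+2)e^{-\ell}\le1/n .$$

Suppose that $\mathcal G$ holds and $x_{t,i}\le\tau$. Then $N_{t,i}+s_i\ge c^2\ell s_i\ge2\ell$, and the last two inequalities defining $\mathcal G$ give
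$$N_{t,i}+s_i\le4(Q_{t,i}+s_i),\qquad Q_{t,i}+s_i\le3(N_{t,i}+s_i).$$
Thus $y_{t,i}/2\le x_{t,i}\le2y_{t,i}$. Let $m_i$ be the smallest integer $m\ge0$ such that $\sigma_i(m)\le2y_{n,i}$; it is $\mathcal F$-measurable. Since $y_{2n}\le y_t\le y_n$, we have shown that on $\mathcal G$,
$$x_{t,i}\le\tau\quad\Longrightarrow\quad x_{t,i}\ge y_{2n,i}/2\ \text{ and }\ N_{t,i}\ge m_i.\tag{5}$$

*Part 2: Comparison with a fixed action.* Given $a$ and $t$, consider the rule that follows $a$ but halts just before inspecting an item that would bring the norm of $x_t$ on the inspected set above $\tau$. Let $J_t(\omega)\subseteq I(\omega)$ be the set that it inspects. Then $\|x_t\|_{J_t(\omega)}\le\tau$.

The score $f^a_t$ is a function of this shortened trajectory: it equals $2$ if the rule was halted, and otherwise the two trajectories coincide. Write $b_t^a=f_t^a-r_a$. Lemma 4, applied to the shortened rule, gives
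$$\Big|\mathrm E^a_{\hat\nu_t}[f^a_t]-V(a)-\mathrm E^a_\nu[b^a_t]\Big|\le12\,\mathrm E^a_\nu\|e_t\|_{J_t(\omega)}.$$
As $a_t$ maximizes the index, it follows that for every $a$,
$$\Delta(a_t)+\mathrm E^a_\nu[b_t^a]\le\Delta(a)+12\,\mathrm E^a_\nu\|e_t\|_{J_t(\omega)}+\mathrm E^{a_t}_\nu\Big[b_t^{a_t}+12\|e_t\|_{J_t(\omega)}\Big].\tag{6}$$
We bound the three expectations on $\mathcal G$.

First, $b_t^a(\omega)\ge1$ if $\|x_t\|_{I(\omega)}>\tau$. Otherwise (5) applies to every item of $I(\omega)$. In both cases,
$$b_t^a(\omega)\ge\tfrac12\min\{1,c\|y_{2n}\|_{I(\omega)}\}.$$

Second, let $H_i=\sup_{m\ge m_i}h_{i,m}$. We have $\|e_t\|_{J_t(\omega)}\le\sqrt\ell\,\tau=1/c$, and (5) gives $e_{t,i}\le H_i$ for $i\in J_t(\omega)$. Therefore
$$\|e_t\|_{J_t(\omega)}\le\min\{1/c,\|H\|_{I(\omega)}\}.$$
The tapes are independent of $\mathcal F$, so Lemma 5 yields $\mathbb E[H_i^2\mid\mathcal F]\le6\sigma_i(m_i)^2\le25\,y_{n,i}^2$. By Jensen's inequality, for every fixed set $I$,
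$$\mathbb E\big[\min\{1/c,\|H\|_I\}\big]\le\mathbb E\big[\min\{1/c,5\|y_n\|_I\}\big]\le\frac5c\,F_j(I).$$

Third, let $z_{t,i}=\max\{x_{t,i},e_{t,i}\}\,\mathbf 1\{N_{t,i}\ge m_i\}$. By (5) and since $12\le c$,
$$b_t^{a_t}(\omega)+12\|e_t\|_{J_t(\omega)}\le2\cdot\mathbf 1\{\|x_t\|_{I(\omega)}>\tau\}+2c\,\|z_t\|_{I(\omega)}.$$

Substitute these three bounds in (6). The resulting inequality holds on $\mathcal G$. Its left-hand side is always at most $3/2$ and its right-hand side is non-negative, so it holds everywhere once $\frac32\mathbf 1_{\mathcal G^c}$ is added on the right.

Let $I_t$ be the set actually inspected in round $t$ of the epoch, and define
$$\kappa_j=\frac2n\sum_t\mathbb E\Big[\mathbf 1\{\|x_t\|_{I_t}>\tau\}+c\,\|z_t\|_{I_t}\Big].$$
The quantities $a_t$, $x_t$ and $z_t$ are determined before round $t$. Taking expectations and averaging over $t$ therefore gives, for every fixed $a$,
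$$\rho_j+\tfrac12W_{j+1}(a)\le\Delta(a)+\frac{60}cW_j(a)+\kappa_j+\frac3{2n}.$$
We use $60/c\le1/16$ and $W_j(a)\le4\Delta(a)+\gamma_j$, subtract $2\Delta(a)$ from both sides, and maximize over $a$:
$$\rho_j+\frac{\gamma_{j+1}}2\le\frac{\gamma_j}{16}+\kappa_j+\frac3{2n}.\tag{7}$$

*Part 3: The exploration cost $\kappa_j$.* We show that
$$\kappa_j\le\frac{4\rho_j+\gamma_j}{16}+120\,c\sqrt{\frac dn}+114\,c^2\,\frac{d\ell^2}n.\tag{8}$$
For each pair $(i,m)$, at most one $t$ satisfies both $i\in I_t$ and $N_{t,i}=m$. Moreover, $\sum_{m<2n}\sigma_i(m)^2\le s_i\ln(2n+1)\le s_i\ell$. Hence
$$\sum_t\mathbf 1\{\|x_t\|_{I_t}>\tau\}\le\tau^{-2}\sum_t\|x_t\|^2_{I_t}\le c^2d\ell^2.\tag{9}$$

For the other term, let $\zeta_{i,m}=\max\{\sigma_i(m),h_{i,m}\}^2$ and, for $v\ge0$,
$$D_i(v)=\sum_{m_i\le m<2n}(\zeta_{i,m}-v^2)^+ .$$
By Lemma 5, the conditional $L^2$ norm of $\zeta_{i,m}$ given $\mathcal F$ is at most $7\sigma_i(m)^2$. We also have $(\zeta-v^2)^+\le\zeta^{3/2}/v$ for $v>0$, and $\sum_{m\ge m_i}\sigma_i(m)^3\le3s_i\sigma_i(m_i)\le6s_iy_{n,i}$. As $6\cdot7^{3/2}\le112$, this gives
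$$\mathbb E[D_i(0)\mid\mathcal F]\le7s_i\ell,\qquad \mathbb E[D_i(v)\mid\mathcal F]\le112\,s_i\,\frac{y_{n,i}}v .\tag{10}$$

The quantity $\gamma_j$ controls $y_n$ only along fixed actions, whereas $a_t$ is correlated with $y_n$. To decouple them, we replace $y_n$ by a deterministic vector of trimmed means:
$$\bar y_i=\min\big\{\mathbb E[y_{n,i}\mathbf 1_G]:\ G\in\mathcal F,\ \mathbb P[G]\ge1-1/\ell\big\}>0,\qquad v_i=\frac{\bar y_i}{32}.$$
This vector has two properties.

First, use the second bound of (10) on an event $G$ attaining the minimum, and the first bound on its complement. We get
$$\mathbb E[D_i(v_i)]\le(112\cdot32+7)\,s_i\le3600\,s_i.\tag{11}$$

Second, let $I$ be any set with $F_j(I)\le1/\ell$. By Markov's inequality, the event $G=\{c\|y_n\|_I<1\}$ has probability at least $1-1/\ell$. Thus $\bar y_i\le\mathbb E[y_{n,i}\mathbf 1_G]$ for all $i$, and the convexity of the norm gives
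$$c\,\|v\|_I\le\frac1{32}\,\mathbb E\big[c\|y_n\|_I\mathbf 1_G\big]\le\frac{F_j(I)}{32}.\tag{12}$$

Now consider one round $t$. If $F_j(I_t)\le1/\ell$, we combine $z_{t,i}^2\le v_i^2+(z_{t,i}^2-v_i^2)^+$ with (12). If $F_j(I_t)>1/\ell$, we apply the inequality $u\le1/(32\ell)+8\ell u^2$ to $u=c\|z_t\|_{I_t}$. In both cases,
$$c\,\|z_t\|_{I_t}\le\frac{F_j(I_t)}{32}+c\Big(\sum_{i\in I_t}(z_{t,i}^2-v_i^2)^+\Big)^{1/2}+8c^2\ell\,\|z_t\|_{I_t}^2 .$$
Summing over $t$ and using the Cauchy–Schwarz inequality,
$$\sum_tc\,\|z_t\|_{I_t}\le\frac1{32}\sum_tF_j(I_t)+c\Big(n\sum_iD_i(v_i)\Big)^{1/2}+8c^2\ell\sum_iD_i(0).$$
Because $F_j$ is deterministic, $\mathbb E[F_j(I_t)]=\mathbb E[W_j(a_t)]\le4\,\mathbb E[\Delta(a_t)]+\gamma_j$. By (10), (11) and Jensen's inequality, the expectation of the right-hand side is thus at most
$$\frac{n(4\rho_j+\gamma_j)}{32}+60\,c\sqrt{dn}+56\,c^2d\ell^2 .$$
Together with (9), this proves (8).

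*Part 4: Conclusion.* We have $\ell\le12\ln d+4\max\{0,\ln(n/d)\}$, so $\ell^2$ is at most a numerical multiple of $\ln^2d+\sqrt{n/d}$. Combining (7) and (8), there is a numerical constant $C_1\ge1$ such that
$$\rho_j+\gamma_{j+1}\le\frac{\gamma_j}4+\varepsilon_j,\qquad\text{where}\quad\varepsilon_j=C_1\bigg(\sqrt{\frac d{2^j}}+\frac{d\ln^2d}{2^j}\bigg).$$
Since $\gamma_0\le1\le4\varepsilon_0$ and $\varepsilon_j\le2\varepsilon_{j+1}$, an induction shows that $\gamma_j\le4\varepsilon_j$ and $\rho_j\le2\varepsilon_j$ for all $j$. We also have $\rho_j\le1$. Hence, with $n=2^j$,
$$n\rho_j\le2C_1\Big(\sqrt{dn}+\min\{n,d\ln^2d\}\Big)\le2C_1\Big(\sqrt{dn}+n^{1/4}(d\ln^2d)^{3/4}\Big).$$

The regret of epoch $j$, replays included, equals $\sum_{k\le j}2^k\rho_k$. Only epochs with $2^j\le T$ have started by round $T$. Summing the geometric series twice, $R_T$ is at most a numerical multiple of
$$\sqrt{dT}+T^{1/4}(d\ln^2d)^{3/4}.$$
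The last term is the geometric mean of $\sqrt{dT}$ and $d\ln^3d$, which proves the theorem. ∎

## 5. Proof of the Bound for Cascading Bandits (Theorem 3)

If $T<L$, then $R_T\le T\le\sqrt{LT}$. We therefore assume that $B=\sqrt{T/L}\ge1$. Let $p_i$ be the click probability of item $i$, let $A_t$ be the list displayed in round $t$, and let $A^\star$ be an optimal list. Write $\pi(A,p)=\prod_{i\in A}(1-p_i)$ for the probability of no click.

*Part 1: Decomposition.* We separate the left deviations of the optimal indices from the right deviations of the indices played. This is the decomposition of Bubeck and Liu (2013), in the form used for MOSS by Garivier et al. (2022, Appendix A).

Let $\underline p_i=\min\{p_i,\inf_nU_{i,n}\}$. Let $u_t$ be the minimum of $1$, $B/K$ and the smallest index in $A_t$. We claim that
$$\pi(A_t,p\vee u_t)\le\pi(A^\star,\underline p)+1/B .$$
Suppose first that $u_t$ is the smallest index in $A_t$. Then every $i\in A^\star\setminus A_t$ has $\underline p_i\le u_t$. Pairing $A^\star\setminus A_t$ with $A_t\setminus A^\star$ proves the claim factor by factor. Otherwise $u_t=\min\{1,B/K\}$, and the left-hand side is at most $e^{-B}\le1/B$.

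The regret of round $t$ is therefore at most the expectation of
$$\frac1B+\big[\pi(A^\star,\underline p)-\pi(A^\star,p)\big]+\big[\pi(A_t,p)-\pi(A_t,p\vee u_t)\big].\tag{13}$$

*Part 2: Left deviations.* Fix an item with $p>0$ and drop its subscript. Let $\theta_k$ be the position of the $k$-th click on its tape. Set
$$M_k=p\theta_k-k,\qquad g_k=\sqrt B\,k^{1/4},\qquad \xi=\sup_{k\ge1}\frac{(M_k-g_k)^+}k .$$
If $S_n=k-1$, then $n+1\le\theta_k$, and so
$$U_n\ge p\,\frac{k+g_k}{k+M_k}\ge p(1-\xi).$$

The increments of $M$ are i.i.d. centered and rescaled geometric variables. They have variance $1-p\le1$ and fourth moment $(1-p)(9-9p+p^2)\le9$. Hence $\mathbb E[M_k^4-M_{k-1}^4]\le9+6(k-1)\le9k$, and (3) gives
$$\mathbb P[\xi>x]\le\sum_{k\ge1}\frac{9k}{(g_k+kx)^4}.$$
Integrating over $x\ge1/B$,
$$\mathbb E[\xi]\le\frac1B+\sum_{k\ge1}\frac3{(g_k+k/B)^3}\le\frac1B+3\int_0^\infty\min\Big\{\frac1{B^{3/2}x^{3/4}},\frac{B^3}{x^3}\Big\}\,dx\le\frac{15}B .$$
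Thus $\mathbb E[\underline p_i]\ge\lambda p_i$ for all items, where $\lambda=(1-15/B)^+$.

The tapes are independent, so $\mathbb E[\pi(A^\star,\underline p)]\le\pi(A^\star,\lambda p)$. The map $\lambda\mapsto\pi(A^\star,\lambda p)$ is convex on $[0,1]$ and equals $1$ at $0$. Therefore $\pi(A^\star,\lambda p)\le1-\lambda+\pi(A^\star,p)$, and the first bracket of (13) has expectation at most $15/B$.

*Part 3: Right deviations.* Write $A_t=(i_1,\dots,i_K)$. By telescoping, the second bracket of (13) is at most
$$\sum_{k=1}^K(u_t-p_{i_k})^+\prod_{l<k}(1-p_{i_l}).$$
This is the conditional expectation of the sum of $(u_t-p_i)^+$ over the items inspected in round $t$.

Fix an inspected item with $n$ earlier observations and drop its subscript. We have $U_n-p\le\alpha_n+\beta_n+\delta_n$, where
$$\alpha_n=\frac{S_n-np}{n+1},\qquad\beta_n=\frac{2\sqrt B}{n+1},\qquad\delta_n=\frac{\sqrt B\,S_n^{1/4}}{n+1}.$$
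Since $u_t\le\min\{U_n,B/K\}$, it follows that $(u_t-p)^+\le2p/B+1/(BK)+G_n$, with
$$G_n=\Big(\alpha_n-\frac pB\Big)^++\Big(\min\Big\{\beta_n,\frac BK\Big\}-\frac1{BK}\Big)^++\Big(\delta_n-\frac pB\Big)^+ .$$
The expected sum of the $p_i$ over the inspected items is the probability of a click. The terms $2p/B+1/(BK)$ therefore contribute at most $3/B$ per round.

For each item, each value of $n$ occurs at most once, so it remains to bound $\sum_{n\ge0}\mathbb E[G_n]$. We treat the three terms in turn; the first and third vanish if $p=0$.

- The first term is $0$ for $n=0$, and at most $\big(S_n-np(1+1/B)\big)^+/n$ otherwise. By (4), its expectations sum to at most $B/2$.
- The second term vanishes once $n+1\ge2KB^{3/2}$. Its sum is at most
$$\int_0^{2KB^{3/2}}\min\Big\{\frac{2\sqrt B}x,\frac BK\Big\}\,dx=2\sqrt B\,(1+2\ln B)\le4B .$$
- The third term is at most $\min\{\delta_n,B\delta_n^2/p\}$. By Jensen's inequality, its expectations sum to at most
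$$\int_0^\infty\min\Big\{\frac{\sqrt B\,p^{1/4}}{x^{3/4}},\frac{B^2}{\sqrt p\,x^{3/2}}\Big\}\,dx=6B .$$

Collecting all terms,
$$R_T\le(1+15+3)\frac TB+10.5\,LB\le30\sqrt{LT}.\qquad∎$$

## 6. Comments on the Strategy and on Its Analysis

### 6.1 Where Did the Logarithms Go?

A standard optimistic analysis based on Lemma 4 loses two logarithms. The first is the confidence level. MOSS removes it by comparing each count with the reference value $T/L$, and Click-MOSS does the same with clicks. In a general probing problem no such reference is available, because the appropriate number of observations of an item depends on $\nu$ and on $\mathcal A$. The replay dispenses with it. Replay-UCB may underestimate the best action for a whole epoch, but the next epoch starts with comparable counts and independent errors. This produces the contraction in (7).

The second logarithm comes from the harmonic sums $\sum_m1/m$, and no pathwise argument can remove it. Take binary items and $I_t=\{1,\dots,\lceil tL/T\rceil\}$ with $T\ge L$. The sum of the norms $\|x_t\|_{I_t}$ is then of order $\sqrt{LT\ln L}$. Part 3 of Section 4 shows that the strategy does not discover items in this staggered way: on average, the items used by good actions are already well sampled when the epoch begins.

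### 6.2 Why Switch, and What Remains Open?

The bonus is itself averaged under $\hat\nu_t$, so a long and poorly sampled trajectory could receive a very wrong weight. With the switch, the change of measure is applied only to prefixes whose Hellinger error is at most $1/c$. This step does need a high-probability bound, but by (9) its cost is additive.

We made no attempt to reduce the constants of Theorem 1, which are very large. We do not know whether its additive term can be removed in general, as it can for cascading bandits. Nor do we know whether the same rate can be reached in polynomial time given only an oracle that maximizes $V$ for known distributions.

## Appendix A. Proofs of the Lemmas of Section 3

**Proof of Lemma 4.** We condition on the seed and work under $\nu$. Let $X_i$ be the value of item $i$. Let $Z_k$ be the product of the ratios $\sqrt{\nu_i'(X_i)/\nu_i(X_i)}$ over the first $k$ inspected items, and let $\Lambda_k$ be the sum of $e_i^2$ over the same items. Both are frozen once the rule stops. The process $\Lambda$ is predictable.

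Inspecting item $i$ multiplies $Z$ by a factor $1+\eta\ge0$. Conditionally on the past, $\mathbb E[\eta]=-e_i^2/2$ and $\mathbb E[\eta^2]\le e_i^2$. Let $g(z)=((1-z)^+)^2$. For $z\le1$,
$$\mathbb E\big[g(z(1+\eta))\big]\le\mathbb E\big[(1-z-z\eta)^2\big]\le g(z)+ze_i^2 .$$
For $z>1$, we have $g(z(1+\eta))\le g(1+\eta)\le\eta^2$. Hence $g(Z_k)-\Lambda_k$ is a supermartingale starting at $0$.

For $u>0$, the last $k\le L$ with $\Lambda_k\le u^2$ is a stopping time, by predictability. Optional stopping and Markov's inequality give
$$\mathbb P[1-Z_L>u]\le\mathbb P[\Lambda_L>u^2]+\frac{\mathbb E[\min\{\Lambda_L,u^2\}]}{u^2}.$$
Integrating over $u>0$ yields $\mathbb E[(1-Z_L)^+]\le3\,\mathbb E\sqrt{\Lambda_L}$. The total variation distance between the two laws of the trajectory is
$$\mathbb E[(1-Z_L^2)^+]\le2\,\mathbb E[(1-Z_L)^+]\le6\,\mathbb E\sqrt{\Lambda_L}.$$
The lemma follows because $\sqrt{\Lambda_L}=\|e\|_{I(\omega)}$ and $f$ takes values in $[0,2]$. ∎

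**Proof of Lemma 5.** The case $m=0$ follows from $h^2\le2$. Let $m\ge1$, and let $\hat p$ be the empirical frequency of a letter of probability $p$. If $mp\ge1$,
$$\mathbb E\big[(\sqrt{\hat p}-\sqrt p)^4\big]\le\frac{\mathbb E[(\hat p-p)^4]}{p^2}\le\frac{3m^2p^2+mp}{m^4p^2}\le\frac4{m^2}.$$
If $mp<1$, the same expectation is at most $\mathbb E[(\hat p-p)^2]\le1/m^2$. By Minkowski's inequality, $h_{i,m}^2$ has $L^2$ norm at most $2s_i/m$.

Empirical distributions form a reversed martingale and $h^2(\cdot,\nu_i)$ is convex, so $(h_{i,k}^2)_{k\ge1}$ is a reversed submartingale. By Doob's inequality, the $L^2$ norm of $\sup_{k\ge m}h_{i,k}^2$ is at most
$$\min\Big\{2,\frac{4s_i}m\Big\}\le\frac{6s_i}{m+s_i}.\qquad∎$$

## Appendix B. Proof of the Lower Bound (Proposition 2)

We use Assouad's method. Form $\lfloor s_i/2\rfloor$ disjoint pairs of letters in alphabet $i$, and let $P\ge d/3$ be the total number of pairs. All actions share one probing rule, which inspects a single item, equal to $i$ with probability $\lfloor s_i/2\rfloor/P$. An action selects one letter in each pair and earns $1$ if the observed letter is a selected one.

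Let $\varepsilon=\sqrt{P/(6T)}\le1/2$. Give the two letters of each pair of item $i$ the probabilities $(1\pm\varepsilon)/(2\lfloor s_i/2\rfloor)$, with independent uniform signs across pairs. Each wrong selection costs $\varepsilon/P$ per round.

Flipping one sign changes the law of the first $T$ observations by a Kullback–Leibler divergence of
$$\frac{T\varepsilon}P\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3T\varepsilon^2}P=\frac12 .$$
By Pinsker's inequality, each selection in each round is wrong with probability at least $1/4$. The regret, averaged over the signs, is thus at least $T\varepsilon/4\ge\sqrt{dT}/17$. ∎
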